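# Optimistic Value Iteration with Unknown Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning with $d$ features that represent Bellman backups only up to an unknown error $\varepsilon$. Existing worst-case guarantees for the standard optimistic algorithm, LSVI-UCB, enlarge its bonus by an amount depending on $\varepsilon$, because the usual confidence sets eventually become invalid. We show that no enlargement is needed when initial states are fixed or i.i.d. With its usual bonus, LSVI-UCB has regret $\tilde O(\sqrt{d^3H^4K}+\sqrt d\,H\varepsilon K)$ over $K$ episodes of length $H$, even if the error is small only in mean square along policies. The argument extends to classes of bounded eluder dimension. We also determine the price of leaving the bonus unchanged: for constant $d$ and $H$ and large $K$, the worst-case average regret is $\Theta(\min\{1,\varepsilon\log K\})$. The main ingredient is the moving pseudo-parameter that Gopalan, Maillard and Zaki (2016) introduced for low-rank bandits.

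## 1. Introduction

Reinforcement learning in large state spaces relies on function approximation. A learner fits value functions to the transitions it has seen and adds a bonus that draws it towards unfamiliar ones. The reference algorithm of this kind is LSVI-UCB (Jin et al., 2020), which has $\tilde O(\sqrt K)$ regret when Bellman backups are exactly linear in known features.

Features are rarely exact. If backups are linear only up to an error $\varepsilon$, the bias of the regression eventually exceeds its confidence width. Jin et al. compensate with an extra bonus of order $\varepsilon\sqrt{dk}$ times the width in episode $k$, which requires knowing $\varepsilon$. Later work avoids this knowledge by redesigning the algorithm or wrapping it in model selection.

Our question is *whether the original algorithm, which knows nothing about $\varepsilon$, is already robust*. Lattimore, Szepesvári and Weisz (2020) raised it for LinUCB, the case $H=1$, and gave a negative answer for adversarial contexts. Their example does not cover a fixed or i.i.d. initial state, which is the usual episodic protocol. To our knowledge, the question has remained open there.

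There are two obstacles. (1) Optimism really is lost: once the bias exceeds the width, the optimal policy may be underestimated and never tried again. (2) The bias depends on the learner's own behavior, so a worse policy can produce a worse fit, and then a worse policy still.

**Contributions and overview of results.** We start from an observation of Gopalan, Maillard and Zaki (2016), made while running the OFUL bandit algorithm on estimated item features. Under misspecification, the confidence ellipsoid still contains a *moving pseudo-parameter*, namely the reference parameter plus the least-squares fit of the model errors. They keep this parameter near the reference one through a condition on action gaps and feature conditioning.

We allow the pseudo-parameter to wander, and use only that it fits the past data. Optimism about it then implies approximate optimism about *the average value of the learner's own past policies*. Ordinary optimism raises this average to near the optimal value, and the average can afterwards fall only very slowly (Theorem 1).

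This gives the following results.

- *Unmodified LSVI-UCB has regret $\tilde O(\sqrt{d^3H^4K}+\sqrt d\,H\varepsilon K)$* (Theorem 2). The second term is smaller by a factor $\sqrt d$ than the bound of Jin et al. for the version that knows the error. Our assumption is also weaker than their uniform one.
- The same robustness holds for general function classes (Theorem 3).
- *The slow decline is real.* With three states, three features and $H=1$, the average regret can be of order $\min\{1,\varepsilon\log K\}$, matching the upper bound (Theorem 4).

## 2. Setup and notation

We consider an episodic Markov decision process with horizon $H$, finitely many actions, and possibly random rewards in $[0,1]$. Each episode starts from a state drawn independently from a law $\nu$. We write $x=(s,a)$ and
$$(T_hV)(x)=\mathbb E[\,r_h+V(s_{h+1})\mid x_h=x\,].$$

A policy $\pi$ has value functions $V^\pi_h,Q_h^\pi$ and value $J(\pi)=\mathbb E_{s\sim\nu}V_1^\pi(s)$. For a function $g$ attached to step $h$, $\mathbb E_\pi g$ is the mean of $g(x_h)$ on a fresh trajectory of $\pi$. The learner plays $\pi_k$ in episode $k$ and observes $(x_h^k,r_h^k)_{h\le H}$. With $\pi^\star$ an optimal policy, its regret is
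$$\mathcal R_K=\sum_{k=1}^K\big(J(\pi^\star)-J(\pi_k)\big).$$

The learner knows features $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|\le1$.

**Assumption 1.** For every $h$ and every $V$ with values in $[0,H]$ (only $V=0$ if $h=H$), there is a vector $w_{h,V}$ of norm at most $2H\sqrt d$ such that $e_{h,V}:=T_hV-\phi^\top w_{h,V}$ satisfies
$$\|e_{h,V}\|_\infty\le 2H\qquad\text{and}\qquad \mathbb E_\pi\, e_{h,V}^2\le\varepsilon^2\quad\text{for all }\pi .$$

The $\zeta$-approximate linear MDPs of Jin et al. (2020) satisfy this with $\varepsilon=2H\zeta$. Assumption 1 also allows large errors at states that policies rarely reach.

We write $[y]$ for the projection of $y$ onto $[0,H]$, and $y_+,y_-\ge0$ for the positive and negative parts of $y$. Throughout, $\delta\in(0,1)$, $\iota=\log(2dHK/\delta)$, and $C$ is a universal constant whose value may change. When an episode $k$ is under discussion, $n=k-1$.

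## 3. Tracking the biased fit: The pseudo-parameter of LSVI-UCB

> **Algorithm 1: LSVI-UCB** (Jin et al., 2020), with bonus level $\beta$.
>
> In episode $k$, set $V_{H+1}^k=0$. For $h=H,\dots,1$:
> 1. Let $\Lambda_h^k=I+\sum_{\tau<k}\phi(x_h^\tau)\phi(x_h^\tau)^\top$ and $D_h^k(x)=\|\phi(x)\|_{(\Lambda_h^k)^{-1}}$.
> 2. Let $\hat w_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi(x_h^\tau)\big(r_h^\tau+V_{h+1}^k(s_{h+1}^\tau)\big)$.
> 3. Let $Q_h^k=[\phi^\top\hat w_h^k+\beta D_h^k]$ and $V_h^k(s)=\max_aQ_h^k(s,a)$.
>
> Play a greedy policy $\pi_k$, with ties broken arbitrarily before the episode.

Jin et al. truncate only from above. We use the customary two-sided truncation, which makes no difference while the estimates are optimistic.

Let $\beta_0=C_0dH\sqrt\iota$ for a sufficiently large universal constant $C_0$. This is the usual confidence radius, and it does not involve $\varepsilon$.

**Lemma 1 (Pseudo-parameter).** *Let Assumption 1 hold and $\beta\le K$. With probability at least $1-\delta/2$, the following holds for all $k,h$. There is a vector $w^\circ$ such that $e:=T_hV_{h+1}^k-\phi^\top w^\circ$ satisfies $\mathbb E_\pi|e|\le\varepsilon+1/K$ for all $\pi$, and*
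$$\omega:=\Big(\sum_{\tau<k}e(x_h^\tau)^2\Big)^{1/2}\le\varepsilon\sqrt{2n}+\beta_0 .$$
*Moreover, with $\Lambda=\Lambda_h^k$, the pseudo-parameter*
$$w^+:=w^\circ+\Lambda^{-1}\sum_{\tau<k}\phi(x_h^\tau)\,e(x_h^\tau)$$
*satisfies*
$$\text{(a) }\|\hat w_h^k-w^+\|_\Lambda\le\beta_0,\qquad
\text{(b) }\|w^+-w^\circ\|_\Lambda\le\omega,\qquad
\text{(c) }\sum_{\tau<k}\big(T_hV_{h+1}^k-\phi^\top w^+\big)(x_h^\tau)^2\le\omega^2 .$$

By (a), the confidence ellipsoid always contains $w^+$. By (b), it also contains $w^\circ$ for about $\beta^2/\varepsilon^2$ episodes. Part (c) is what we use after that time.

## 4. Competing with past policies: robustness of greedy value iteration

The result of this section does not involve features. Consider any learner that forms $[0,H]$-valued functions $Q_h^k$ before episode $k$ and acts greedily. Let $V_h^k=\max_aQ_h^k$ and $V^k_{H+1}=0$, and define the Bellman errors
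$$\Delta_h^k=Q_h^k-[T_hV_{h+1}^k].$$

**Theorem 1 (Robustness property).** *Let $\beta,\bar\varepsilon>0$ and $\kappa\ge0$. Let $\bar D_h^k\ge0$ be numbers with $\sum_{k\le K}(\bar D_h^k)^2\le\Gamma$ for each $h$. Suppose that for all $h$ and $k\le K$,*

- **(P1)** $\ \mathbb E_{\pi_k}(\Delta_h^k)_+\le\bar\varepsilon+(\kappa\beta+\bar\varepsilon\sqrt n)\,\bar D_h^k$;
- **(P2)** $\ \mathbb E_{\pi^\star}(\Delta_h^k)_-\le\bar\varepsilon$ *whenever* $\bar\varepsilon\sqrt n\le\beta$;
- **(P3)** $\ \frac1n\sum_{\tau<k}\mathbb E_{\pi_\tau}(\Delta_h^k)_-\le\bar\varepsilon+\beta/\sqrt n$ *whenever* $n\ge1$.

*Then*
$$\mathcal R_K\le(\kappa+1)H\beta\sqrt{\Gamma K}+H\bar\varepsilon K\Big(2+3\log K+(\kappa+1)\sqrt\Gamma\,\big(1+\sqrt{\log K}\big)\Big).\tag{1}$$

Condition (P2) is approximate optimism, required only during an initial period. Condition (P3) replaces it afterwards. A policy that falls short of the historical average by $b$ lowers that average by only $b/k$. The shortfalls therefore accumulate with harmonic weights, which accounts for the logarithms in (1).

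**Applying the robust analysis to LSVI-UCB.** Table 1 relates our quantities to those of Gopalan et al. (2016).

| OFUL with perturbed features | LSVI-UCB at episode $k$, step $h$ |
|---|---|
| mean rewards $\mathbf m$ | backup $T_hV_{h+1}^k$ |
| reference parameter $\mathbf v^\circ$ | $w^\circ$ |
| moving parameter $\mathbf v_t^+$ | $w^+$ |
| $\mathbf v^+_t$ preserves the best action, under a gap condition | $w^+$ fits the past data, with no condition |

*Table 1: Correspondence between the two analyses.*

**Lemma 2.** *Let Assumption 1 hold and $3\beta_0\le\beta\le K$. With probability at least $1-\delta$, Algorithm 1 satisfies the hypotheses of Theorem 1 with*
$$\kappa=2,\qquad\bar\varepsilon=6\varepsilon+1/K,\qquad\Gamma=4d\log(1+K)+2\log(4H/\delta).$$

## 5. Putting it together: Regret of unmodified optimism

**Main analytical result: Regret bound**

**Theorem 2 (Regret of Algorithm 1).** *Let Assumption 1 hold, let $\beta\ge3\beta_0$, and let $\Gamma$ be as in Lemma 2. With probability at least $1-\delta$,*
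$$\mathcal R_K\le CH\Big(\beta\sqrt{\Gamma K}+\varepsilon K\sqrt{\Gamma\log(2K)}\Big).$$
*In particular, $\beta=3C_0dH\sqrt\iota$ gives $\mathcal R_K=\tilde O\big(\sqrt{d^3H^4K}+\sqrt d\,H\varepsilon K\big)$.*

**General function classes.** Let $\mathcal F$ be a finite class of functions of $x$ with values in $[0,H+1]$. Define
$$D_h^k(x)^2=\max_{f,f'\in\mathcal F}\frac{(f-f')(x)^2}{(H+1)^2+\sum_{\tau<k}(f-f')(x_h^\tau)^2}.$$
Let $d_{\mathcal F}$ be the supremum of $\sum_{k\le K}D_h^k(x_h^k)^2$ over all sequences. This is a form of the eluder dimension.

Replace ridge regression in Algorithm 1 by least squares over $\mathcal F$. Replace the bonus by a function $b_h^k$, chosen from a fixed finite class $\mathcal B$, such that $\beta D_h^k\le b_h^k\le\kappa_0\beta D_h^k$. This follows the bonus-oracle formulation of Agarwal, Jin and Zhang (2023). Let $\mathcal V$ consist of $0$ and the functions $\max_a[f+b]$ with $f\in\mathcal F$, $b\in\mathcal B$.

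**Theorem 3 (General classes).** *Suppose that for every $h$ and $V\in\mathcal V$ (only $V=0$ if $h=H$), some $f_{h,V}\in\mathcal F$ satisfies $\mathbb E_\pi(T_hV-f_{h,V})^2\le\varepsilon^2$ for all $\pi$. Let $\beta\ge CH\sqrt{\log(2HK|\mathcal F||\mathcal B|/\delta)}$. With probability at least $1-\delta$, the bound (1) holds with*
$$\kappa=\kappa_0+1,\qquad\bar\varepsilon=6\varepsilon+1/K,\qquad\Gamma=2d_{\mathcal F}+2\log(4H/\delta).$$

**A matching lower bound.** For constant $d$ and $H$, and $\delta=1/K$, the misspecification term of Theorem 2 is $O(\varepsilon K\log K)$. This logarithm cannot be removed.

**Theorem 4 (Slow collapse).** *There is a universal constant $C_1$ with the following property. Let $\varepsilon\in(0,1]$, $\beta\ge1$ and $K\ge(C_1\beta/\varepsilon)^7$. There is an instance with $H=1$, $d=3$, three states, $O(\log^2K)$ actions and deterministic rewards, linear up to a uniform error $\varepsilon$, on which Algorithm 1 has*
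$$\mathbb E[\mathcal R_K]\ge10^{-4}\,K\min\{1,\ \varepsilon\log K\}.$$

The only error in this instance is at a state where the action is irrelevant. It falsely suggests that reward increases with a scalar action $u$. The learner's data contradict this only while its past actions have enough variance. That variance decays unless the action keeps changing, and the feedback pushes the action steadily in the wrong direction. We have not optimized the constants, and $C_1$ is very large.

**Discussion.** (1) For constant $d,H$, the standard $\beta$, and $K$ beyond a polynomial in $1/\varepsilon$, Theorems 2 and 4 show that the worst-case average regret is $\Theta(\min\{1,\varepsilon\log K\})$. The algorithm can thus be driven to constant average regret, but this takes $\exp(\Theta(1/\varepsilon))$ episodes. The logarithm is due to the algorithm: a tabular method avoids it on the instance of Theorem 4.

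(2) In a $\zeta$-approximate linear MDP, our misspecification term is $\tilde O(\sqrt d\,H^2\zeta K)$. Theorem 3.2 of Jin et al. (2020) gives $\tilde O(dH^2\zeta K)$ and uses $\zeta$ in the bonus. Up to logarithms, no algorithm using polynomially many episodes can avoid the factor $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020). Our bonus has the form used for exactly linear MDPs, with a possibly different universal constant.

(3) The proofs use the mean-square bound only for $\pi_1,\dots,\pi_K$ and the comparator, and they never use the comparator's optimality. The guarantee therefore holds against any fixed policy, with $\varepsilon$ measured in hindsight along these policies alone. The assumption on initial states cannot be dropped, by the example of Lattimore et al. (2020).

**Related work.** Zanette et al. (2020) obtain a $\sqrt d$ dependence on a known inherent Bellman error, using a global optimization with no known efficient implementation. Unknown uniform errors have been handled by purpose-built algorithms: Foster et al. (2020) and Takemura et al. (2021) for contextual bandits, Vial et al. (2022) for linear MDPs, and Wei et al. (2022) by model selection.

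Li and Yang (2024) is closest to our assumption. They bound moments of a pointwise error along policies, tune the confidence sets to that bound, and use an outer procedure when it is unknown. Rates comparable to Theorems 2 and 3 were thus attainable by other algorithms. What is new here is that the standard algorithm attains them, together with the exact order of its long-run degradation.

Earlier positive results for unmodified algorithms restrict the shape of the error. Gopalan et al. (2016) require it to be small relative to gaps and feature conditioning. Banerjee and Gopalan (2023) describe instances whose optimal actions survive weighted projection, including for fitted Q-learning. Liu et al. (2023) let the error scale with an action's suboptimality. These conditions yield sublinear regret, whereas we allow arbitrary errors and bound the linear term.

The covering argument and the value decomposition below are standard (Jin et al., 2020). The advantage of measuring approximation error under a policy's own distribution appears in Van Roy (2006). The feedback in Theorem 4 resembles the spiral-down effect of Cooper et al. (2006) in revenue management.

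## 6. Conclusion & Directions

With fixed or i.i.d. initial states, optimistic value iteration tolerates unknown misspecification without any enlargement of its bonus. It needs valid confidence sets only for an initial period. After that, its accumulated data protect it, up to a logarithmic decline that does occur.

The factors $\sqrt d$ and $\log K$ are each necessary, but we have not shown that their product is. The optimal dependence on $H$ also remains open, as does the behavior of learners that discard old data, for which (P3) can fail.

## Appendix A. Proofs of Lemmas 1 and 2

We use three standard facts.

**Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). Let $\phi_\tau$ be predictable with $\|\phi_\tau\|\le1$, let $\eta_\tau$ be conditionally centered and $R$-sub-Gaussian, and put $\Lambda_n=I+\sum_{\tau\le n}\phi_\tau\phi_\tau^\top$. With probability at least $1-p$, for all $n$,
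$$\Big\|\sum_{\tau\le n}\phi_\tau\eta_\tau\Big\|_{\Lambda_n^{-1}}^2\le R^2\big(d\log(1+n)+2\log(1/p)\big).\tag{2}$$
Deterministically, $\sum_{\tau\le n}\|\phi_\tau\|^2_{\Lambda_{\tau-1}^{-1}}\le2d\log(1+n)$.

**Sums of nonnegative variables.** Let $X_\tau\in[0,b]$ be adapted, with conditional means $\mu_\tau$. Each of the following holds for all $n$ with probability at least $1-p$:
$$\sum_{\tau\le n}X_\tau\le2\sum_{\tau\le n}\mu_\tau+b\log\frac1p,\qquad\quad
\sum_{\tau\le n}\mu_\tau\le2\sum_{\tau\le n}X_\tau+2b\log\frac1p.\tag{3}$$
Indeed, by convexity the conditional mean of $\exp(\pm X_\tau/b)$ is at most $\exp\big((\exp(\pm1)-1)\mu_\tau/b\big)$, and Ville's inequality applies.

**Ridge identity.** If $\Lambda=I+\Phi^\top\Phi$ and $z=\Lambda^{-1}\Phi^\top v$, expanding the square gives
$$\|v-\Phi z\|^2+\|z\|^2+\|z\|_\Lambda^2=\|v\|^2.\tag{4}$$
In particular $\|\Phi^\top v\|_{\Lambda^{-1}}=\|z\|_\Lambda\le\|v\|$.

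**Proof of Lemma 1.** The regression targets lie in $[0,2H]$, so (4) gives $\|\hat w_h^k\|\le2H\sqrt K$. Hence every $Q_h^k$ belongs to
$$\mathcal Q=\big\{[\phi^\top w+\|M\phi\|]:\ \|w\|\le2H\sqrt K,\ \|M\|_F\le\beta\sqrt d\big\}.$$
These functions are 1-Lipschitz in each of $w$ and $M$, with respect to the supremum norm. Since $\beta\le K$, a volume bound gives a $1/K$-net $\mathcal Q_0\subset\mathcal Q$, containing $0$, of size $N$ with $\log N\le Cd^2\iota$. Let $\mathcal V_0=\{\max_aQ:Q\in\mathcal Q_0\}$.

Put $\eta^\tau(V)=r_h^\tau+V(s_{h+1}^\tau)-T_hV(x_h^\tau)$. For fixed $V$, this variable is conditionally centered and lies in an interval of length $2H$, so it is $H$-sub-Gaussian. Apply (2) and (3) with a union bound over $h$ and $V'\in\mathcal V_0$ (only $V'=0$ if $h=H$). With probability at least $1-\delta/2$, for all $k\le K$,
$$\Big\|\sum_{\tau<k}\phi(x_h^\tau)\eta^\tau(V')\Big\|_{(\Lambda_h^k)^{-1}}\le CdH\sqrt\iota,\tag{5}$$
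$$\sum_{\tau<k}e_{h,V'}(x_h^\tau)^2\le2\sum_{\tau<k}\mathbb E_{\pi_\tau}e_{h,V'}^2+CH^2d^2\iota\le2n\varepsilon^2+CH^2d^2\iota.\tag{6}$$

Fix $k,h$ and let $V=V_{h+1}^k$. Choose $V'\in\mathcal V_0$ within $1/K$ of $V$, with $V'=0$ if $h=H$, and take $w^\circ=w_{h,V'}$. Then $\|e-e_{h,V'}\|_\infty\le1/K$. This gives the bound on $\mathbb E_\pi|e|$ and, with (6), the bound on $\omega$.

Let $\Phi$ have rows $\phi(x_h^\tau)^\top$, and let $\mathbf e$ have entries $e(x_h^\tau)$. The vector of targets is $\Phi w^\circ+\mathbf e+\eta(V)$. Therefore
$$\hat w_h^k-w^+=\Lambda^{-1}\big(\Phi^\top\eta(V)-w^\circ\big).$$
We have $|\eta^\tau(V)-\eta^\tau(V')|\le2/K$. So (4) and (5) bound the $\Lambda$-norm of this vector by $CdH\sqrt\iota+2+2H\sqrt d\le\beta_0$, which is (a).

Finally, apply (4) with $v=\mathbf e$, so that $z=w^+-w^\circ$. Since $T_hV-\phi^\top w^+=e-\phi^\top z$, this gives (b) and (c). ∎

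**Proof of Lemma 2.** We add two events to that of Lemma 1.

For $(Q,V)\in\mathcal Q_0\times\mathcal V_0$, the function $g=([T_hV]-Q)_+$ takes values in $[0,H]$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/4$,
$$\sum_{\tau<k}\big(\mathbb E_{\pi_\tau}g-g(x_h^\tau)\big)\le CdH\sqrt{n\iota}$$
for all such $g$ and all $k,h$. The function $(\Delta_h^k)_-$ is within $2/K$ of one of these. Hence
$$\sum_{\tau<k}\mathbb E_{\pi_\tau}(\Delta_h^k)_-\le\sum_{\tau<k}(\Delta_h^k)_-(x_h^\tau)+\beta_0\sqrt n.\tag{7}$$

Next, let $\bar D_h^k=\mathbb E_{\pi_k}D_h^k$, and note that $D_h^k\le1$. By Jensen's inequality and (3), with probability at least $1-\delta/4$, for all $h$,
$$\sum_k(\bar D_h^k)^2\le2\sum_kD_h^k(x_h^k)^2+2\log(4H/\delta)\le\Gamma.\tag{8}$$

Fix $k,h$ and drop these indices. Let $F=\phi^\top\hat w+\beta D$, so that $Q=[F]$. Truncation is monotone and 1-Lipschitz, so
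$$\Delta_+\le(F-TV)_+,\qquad\Delta_-\le(TV-F)_+ .$$

*(P1).* By Lemma 1(a,b) and the Cauchy–Schwarz inequality,
$$F-TV\le|e|+(\beta+\beta_0+\omega)D\le|e|+(2\beta+\bar\varepsilon\sqrt n)D .$$
Take expectations under $\pi_k$.

*(P2).* If $\bar\varepsilon\sqrt n\le\beta$, then $\varepsilon\sqrt{2n}\le\beta/3$, and so $\beta_0+\omega\le\beta$. Thus $F\ge\phi^\top w^\circ$ and $\Delta_-\le|e|$.

*(P3).* By Lemma 1(a), $F\ge\phi^\top w^+$ in every episode. So $\Delta_-\le|TV-\phi^\top w^+|$, and Lemma 1(c) gives $\sum_{\tau<k}\Delta_-(x_h^\tau)\le\omega\sqrt n$. By (7), the left side of (P3) is at most
$$\frac{\omega+\beta_0}{\sqrt n}\le\sqrt2\,\varepsilon+\frac{2\beta_0}{\sqrt n}\le\bar\varepsilon+\frac{\beta}{\sqrt n}.\qquad∎$$

## Appendix B. Proof of Theorem 1

Let $U_k=\mathbb E_{s\sim\nu}V_1^k(s)$ be the value that the learner predicts for episode $k$.

**Lemma 3.** *For every Markov policy $\pi$,*
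$$J(\pi)-U_k\le\sum_h\mathbb E_\pi(\Delta_h^k)_-,\qquad\text{and}\qquad U_k-J(\pi_k)\le\sum_h\mathbb E_{\pi_k}(\Delta_h^k)_+ .$$

*Proof.* Since $Q_h^\pi=[T_hV_{h+1}^\pi]$, we have
$$(Q_h^\pi-Q_h^k)(x)\le(\Delta_h^k)_-(x)+\mathbb E\big[(V_{h+1}^\pi-V_{h+1}^k)_+(s_{h+1})\mid x_h=x\big].$$
Also $(V_h^\pi-V_h^k)(s)\le\mathbb E_{a\sim\pi}(Q_h^\pi-Q_h^k)(s,a)$. The right side of the display is nonnegative, so we may take positive parts and iterate over $h$. This proves the first claim. The second is symmetric, using $V_h^k(s)=Q_h^k(s,\pi_k(s))$. ∎

Write $\bar J_k=\frac1k\sum_{\tau\le k}J(\pi_\tau)$ and $k_0=\min\{K,\lceil\beta^2/\bar\varepsilon^2\rceil\}$.

**Episodes $k\le k_0$.** Here $\bar\varepsilon\sqrt n\le\beta$. Lemma 3, (P1) and (P2) give
$$J(\pi^\star)-J(\pi_k)\le2H\bar\varepsilon+(\kappa+1)\beta\sum_h\bar D_h^k .$$
Average over $k\le k_0$ and apply Cauchy–Schwarz. Since $k_0^{-1/2}\le K^{-1/2}+\bar\varepsilon/\beta$,
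$$J(\pi^\star)-\bar J_{k_0}\le2H\bar\varepsilon+(\kappa+1)H\sqrt\Gamma\Big(\frac{\beta}{\sqrt K}+\bar\varepsilon\Big).\tag{9}$$

**Episodes $k>k_0$.** Here $\beta\le\bar\varepsilon\sqrt n$. Apply the first part of Lemma 3 to each of $\pi_1,\dots,\pi_{k-1}$, average, and use (P3):
$$\bar J_{k-1}-U_k\le2H\bar\varepsilon .$$
The second part of Lemma 3 and (P1) give
$$U_k-J(\pi_k)\le H\bar\varepsilon+(\kappa+1)\bar\varepsilon\sqrt k\sum_h\bar D_h^k .$$
Adding these two inequalities,
$$\bar J_{k-1}-\bar J_k=\frac{\bar J_{k-1}-J(\pi_k)}k\le\frac{3H\bar\varepsilon}k+(\kappa+1)\bar\varepsilon\sum_h\frac{\bar D_h^k}{\sqrt k}.$$
Sum over $k_0<k\le K$. Since $\sum_{k=2}^K1/k\le\log K$, Cauchy–Schwarz yields
$$\bar J_{k_0}-\bar J_K\le3H\bar\varepsilon\log K+(\kappa+1)H\bar\varepsilon\sqrt{\Gamma\log K}.\tag{10}$$
Adding (9) and (10) and multiplying by $K$ proves (1). ∎

## Appendix C. Proofs of Theorems 2 and 3

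**Proof of Theorem 2.** If $\beta>K$, the claim follows from $\mathcal R_K\le HK$. Otherwise, combine Lemma 2 with Theorem 1. As $\Gamma\ge\max\{1,\log K\}$, the bracket in (1) is at most $C\sqrt{\Gamma\log(2K)}$. The term $1/K$ in $\bar\varepsilon$ therefore contributes at most $CH\beta\sqrt{\Gamma K}$. ∎

**Proof of Theorem 3.** Put $\iota'=\log(2HK|\mathcal F||\mathcal B|/\delta)$. In this proof let $\beta_0=C_0H\sqrt{\iota'}$, and choose the constant in the theorem so that $\beta\ge3\beta_0$.

The classes are finite, so no net is needed. The union bounds of Appendix A give (6) with $\iota'$ in place of $d^2\iota$, where now $e_{h,V}=T_hV-f_{h,V}$. They also give (7) and (8). These events fail with total probability at most $3\delta/4$.

For fixed $h,V,f$, write $G=f-f_{h,V}$. The process
$$\exp\Big(\lambda\sum_\tau G(x_h^\tau)\eta^\tau(V)-\tfrac12\lambda^2H^2\sum_\tau G(x_h^\tau)^2\Big)$$
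is a supermartingale. Take $\lambda=1/(4H^2)$ and use Ville's inequality. With probability at least $1-\delta/4$, simultaneously for all $h,V,f,k$,
$$2\sum_{\tau<k}G(x_h^\tau)\eta^\tau(V)\le\tfrac14\sum_{\tau<k}G(x_h^\tau)^2+CH^2\iota'.$$

Now let $V=V_{h+1}^k$, let $f=\hat f$ be the least-squares fit, and put $e=e_{h,V}$. With sums taken over the data, optimality of $\hat f$ gives
$$\sum G^2\le2\sum Ge+2\sum G\eta\le\tfrac12\sum G^2+4\sum e^2+CH^2\iota'.$$
By (6), $\omega=(\sum e^2)^{1/2}\le\varepsilon\sqrt{2n}+\beta_0$ and
$$\Big((H+1)^2+\sum G^2\Big)^{1/2}\le\rho:=\beta_0+4\varepsilon\sqrt n .$$
The definition of $D_h^k$ then gives $|G|\le\rho D_h^k$ everywhere.

Consequently $\Delta_+\le|e|+(\rho+\kappa_0\beta)D_h^k$, which gives (P1). If $\bar\varepsilon\sqrt n\le\beta$, then $\rho\le\beta$ and $\Delta_-\le|e|$, which gives (P2). In every episode, $\Delta_-\le|e|+|G|$. By (7), the left side of (P3) is then at most
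$$\frac{\omega+\rho+\beta_0}{\sqrt n}\le6\varepsilon+\frac{\beta}{\sqrt n}.$$
Theorem 1 applies. ∎

## Appendix D. Proof of Theorem 4

Taking $C_1$ large ensures that $K$ exceeds any prescribed universal constant. Set
$$\sigma=\frac1{2\lfloor(\log K)/100\rfloor},\qquad\alpha=\min\Big\{\frac18,\frac\varepsilon\sigma\Big\}.$$
Then $(\log K)/100\le1/\sigma\le(\log K)/50$ and $\sigma\le1/80$.

**The instance.** The three states are equally likely. The actions are $u\in\{0,\sigma^2,2\sigma^2,\dots,1/2\}$. The features are $\phi=\psi/2$, where:

| state | $\psi$ | reward |
|---|---|---|
| 1 | $(1,\ u,\ -u^2/2)$ | $1/2-\alpha u^2/2$ |
| 2 | $(0,\ \sigma,\ 0)$ | $\alpha\sigma$ |
| 3 | $(0,\ 0,\ 1)$ | $\alpha$ |

The vector $w=(1,0,2\alpha)$ is exact in states 1 and 3, and its error in state 2 is $\alpha\sigma\le\varepsilon$.

Let $u_1,\dots,u_N$ be the actions taken on the visits to state 1. Let $m_n$ and $q_n$ be the empirical mean and variance of $u_1,\dots,u_n$. In this appendix $n$ counts visits to state 1. Define
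$$g(q)=\frac{\sigma^2}{\sigma^2+q}.$$

Let $\mathcal E$ be the event that, for every $j\in[\sqrt K,K]$, each state occurs $j/3\pm j^{2/3}$ times in the first $j$ episodes. By Hoeffding's inequality,
$$\mathbb P(\mathcal E)\ge1-6K\exp(-2K^{1/6})\ge1/2 .$$
On $\mathcal E$ we have $N\ge K/4$.

**Lemma 4 (Choice of action).** *On $\mathcal E$, for $\sqrt K\le n<N$,*
$$\big|u_{n+1}-\min\{g(q_n),1/2\}\big|\le4\sigma^2 .$$

*Proof.* Let $n_2,n_3$ be the counts of states 2 and 3 before visit $n+1$ to state 1. On $\mathcal E$, $|n_i-n|\le6n^{2/3}\le n/2$.

*An idealized fit.* Let $\bar\theta=(\bar\theta_0,\bar\theta_1,\bar\theta_2)$ be the unregularized least-squares fit on the features $\psi$, with $n_2$ and $n_3$ replaced by $n$. Write $\bar\theta_1=\alpha a$ and $\bar\theta_2=\alpha(1+b)$. After eliminating the intercept, $(a,b)$ minimizes
$$\operatorname{Var}(au-bu^2/2)+\sigma^2(a-1)^2+b^2,$$
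where moments are empirical over $u_1,\dots,u_n$.

Put $q=q_n$, $p=\operatorname{Var}(u^2/2)$ and $c=\operatorname{Cov}(u,u^2/2)$. The map $u\mapsto u^2/2$ is increasing and $\frac12$-Lipschitz on $[0,1/2]$, so $0\le c\le q/2$. The first-order conditions give
$$b=\frac{ac}{1+p},\qquad a=\frac{\sigma^2}{\sigma^2+\tilde q},\qquad\tilde q=q-\frac{c^2}{1+p}.$$
Here $q/2\le q-q^2/4\le\tilde q\le q$. It follows that $0\le b\le\sigma^2$ and $0\le a-g(q)\le\sigma^2/2$.

The fitted reward in state 1 is therefore a concave parabola
$$\psi(1,u)^\top\bar\theta=\text{const}-\tfrac12\alpha(1+b)(u-u^*)^2,\qquad u^*=\frac a{1+b},$$
with $u^*>0$ and $|u^*-g(q)|\le\sigma^2$. The intercept is $1/2$ minus $\alpha$ times the mean of $au-bu^2/2$. Hence $\|\bar\theta\|\le1$, and the parabola takes values in $[3/8,5/8]$ on the action set.

*The actual fit.* Let $M=4I+\sum\psi\psi^\top$ and $\hat\theta=M^{-1}\sum\psi\,r$, with sums over all past episodes. Before truncation, the algorithm's score is $\psi^\top\hat\theta+\beta\|\psi\|_{M^{-1}}$.

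For any $\theta$ and $u$, we have $\theta_0^2\le3\big((\psi(1,u)^\top\theta)^2+\theta_1^2+\theta_2^2\big)$. Averaging over $u_1,\dots,u_n$ and using $n_2,n_3\ge n/2$ gives $M\succeq(n\sigma^2/8)I$.

Subtracting the normal equations of the two fits,
$$M(\hat\theta-\bar\theta)=-4\bar\theta+\big(0,\ (n_2-n)\sigma^2(\alpha-\bar\theta_1),\ (n_3-n)(\alpha-\bar\theta_2)\big).$$
The right side has norm at most $Cn^{2/3}$. So, uniformly over actions, the score differs from $\psi^\top\bar\theta$ by at most
$$\frac{C\beta}{\sigma^2n^{1/3}}\le\frac{C\beta}{\sigma^2K^{1/6}}\le\alpha\sigma^4 .$$
The last step uses $\alpha\ge\varepsilon/8$, $1/\sigma\le\log K$, $K^{1/7}\ge C_1\beta/\varepsilon$ and $(\log K)^6\le CK^{1/42}$. In particular, truncation is inactive in state 1.

*The maximizer.* Let $\bar u=\min\{u^*,1/2\}$. Some action $\tilde u$ satisfies $(\tilde u-u^*)^2\le(\bar u-u^*)^2+\sigma^4/4$. Every action $u$ satisfies $(u-u^*)^2\ge(\bar u-u^*)^2+(u-\bar u)^2$. Comparing the scores of $u_{n+1}$ and $\tilde u$ gives
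$$(u_{n+1}-\bar u)^2\le\sigma^4/4+4\sigma^4 .$$
Together with $|u^*-g(q)|\le\sigma^2$, this proves the lemma. ∎

**Lemma 5 (Drift).** *On $\mathcal E$, $m_N\ge0.4$.*

*Proof.* For $n\ge n_1:=\lceil\sqrt K\rceil$, put
$$\gamma_n=\frac1{n+1},\qquad v_n=u_{n+1}-m_n,\qquad y_n=g(q_n)-m_n .$$
The mean and variance evolve as
$$m_{n+1}=m_n+\gamma_nv_n,\qquad q_{n+1}=(1-\gamma_n)(q_n+\gamma_nv_n^2).$$
Since $|g'|\le\sigma^{-2}$, we have $|y_{n+1}-y_n|\le\gamma_n/\sigma^2\le\sigma/10$.

We first claim that
$$|y_n|\le\sigma/5\quad\Longrightarrow\quad y_{n+1}-y_n\ge\gamma_n\sigma/5.\tag{11}$$
Assume the premise, and write $g=g(q_n)$.

- Lemma 4 gives $|v_n|\le\sigma/5+4\sigma^2\le\sigma/4$.
- Since $m_n\le1/2$, we have $g\le0.51$. Thus $q_n=\sigma^2(1-g)/g\ge\frac{15}{16}\sigma^2\ge15v_n^2$, and $q_{n+1}\le(1-\frac{14}{15}\gamma_n)q_n$.
- Since $u^2\le u/2$, we have $q_n\le m_n/2\le(g+\sigma/5)/2$. If $g<\sigma$, then $\sigma^2=g(\sigma^2+q_n)<\sigma(\sigma^2+0.6\sigma)<\sigma^2$, which is impossible. So $g\ge\sigma$.

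By convexity of $g(\cdot)$,
$$g(q_{n+1})-g(q_n)\ge\tfrac{14}{15}\gamma_n\,g(1-g)\ge0.45\,\gamma_n\sigma .$$
Subtracting $m_{n+1}-m_n\le\gamma_n\sigma/4$ proves (11).

Define the duration of a stretch of indices as the sum of its $\gamma_n$. Starting from $n_1$, the sequence passes through three stages, any of which may be empty.

1. While $y_n<-\sigma/5$, Lemma 4 gives $v_n\le-\sigma/10$. Since $m_n\in[0,1/2]$, this stage has duration at most $5/\sigma$.
2. Once $y_n\ge-\sigma/5$, (11) brings $y_n$ to at least $\sigma/10$ within duration $3$. From then on $y_n\ge\sigma/10$ always. Indeed, $y_n$ increases when it is at most $\sigma/5$, and no step changes it by more than $\sigma/10$.
3. When $y_n\ge\sigma/10$ and $m_n\le0.45$, Lemma 4 gives $v_n\ge\sigma/10-4\sigma^2\ge\sigma/20$. So $m_n$ exceeds $0.45$ within duration $10/\sigma$. It then stays at least $0.4$, since it increases whenever it is at most $0.45$ and each step changes it by at most $\gamma_n/2$.

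The three stages take total duration at most $15/\sigma+3\le16/\sigma$. The available duration is
$$\sum_{n=n_1}^{N-1}\gamma_n\ge\log\frac{N+1}{n_1+1}\ge\frac{\log K}3\ge\frac{50}{3\sigma}>\frac{16}\sigma .\qquad∎$$

**Conclusion.** The optimal action in state 1 is $u=0$, and actions do not matter in the other states. By the tower property, Jensen's inequality and Lemma 5,
$$\mathbb E[\mathcal R_K]=\frac\alpha2\,\mathbb E\sum_{i\le N}u_i^2\ \ge\ \frac\alpha2\,\mathbb P(\mathcal E)\,\frac K4\,(0.4)^2\ \ge\ \frac{\alpha K}{100}.$$
Since $\alpha\ge\min\{1/8,\ \varepsilon(\log K)/100\}$, this is at least $10^{-4}K\min\{1,\varepsilon\log K\}$. ∎
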